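# Generalized BIC for Singular Models of Bounded Degree and Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty in the generalized BIC of a singular model is determined by a learning coefficient λ and a multiplicity θ. We study models that factor through a regular model by a polynomial map of degree at most D, with no bound on the dimension of either model. We prove that only finitely many pairs (λ, θ) with λ ≤ L occur, and that each is already the threshold of a polynomial in boundedly many variables. We also prove that the bounds cannot be primitive recursive in D and L.

## 1 Introduction

Bayesian model selection compares marginal likelihoods. For a sample of size $N$ with maximum likelihood $\hat L$, Watanabe's generalization [25] of Schwarz's criterion [23] approximates the negative log marginal likelihood by

$$-\log \hat L+\lambda\log N-(\theta-1)\log\log N .$$

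A regular model with $d$ parameters has $(\lambda,\theta)=(d/2,1)$, so $2\lambda$ is commonly read as an effective number of parameters. Lin [20] considered models that factor through a regular model by a map $u(\omega)$. He showed that $(2\lambda,\theta)$ is then the real log canonical threshold (RLCT) of the fiber ideal

$$\langle u(\omega)-\hat u\rangle .$$

When both the degree of $u$ and the number $d$ of parameters are bounded, resolution of singularities in families shows that finitely many thresholds occur. For bounded $d$ and unbounded degree, chain conditions are known over $\mathbb C$ [8] and in real dimension two [6]. Overparametrized models belong to the opposite regime, since adding hidden states, factors or neurons increases $d$ and leaves the degree fixed. Here the thresholds have been studied one family at a time: reduced rank regression [2], latent forests [10], factor analysis [9] and polynomial networks [12]. For monomial ideals the question is one of linear programming, related to fractional covers of hypergraphs [5].

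We treat all polynomial models in this regime. Fix a bound $D$ on the degree and a bound $L$ on $\lambda$.

1. *Only finitely many pairs $(\lambda,\theta)$ occur*, whatever the number of parameters, the regular model and the point $\hat u$.
2. *Boundedly many parameters account for the pair.* Arbitrarily near any interior point of the fiber with $\lambda\le L$ is a point with the same pair, at which all but a bounded number of parameters can be frozen without changing that pair.
3. *The bounds grow at least like the Ackermann function.* Already for $D=4$, the multiplicity $\theta$ can exceed a tower of $L-1$ twos.

These are Theorems 4.3, 4.4 and 5.2, and to our knowledge they are new. The second statement gives a precise sense in which a model with a small learning coefficient has few effective parameters. Theorem 4.5 extends the finiteness to the later poles of the zeta function.

The proof begins by writing $|u-\hat u|^2=G\circ h$, where $h$ has boundedly many components and is close to being a submersion. Regularization of this kind is due to Schmidt [22], Green and Tao [13], and Ananyan and Hochster [1]. See [11, 18] for its consequences over algebraically closed fields. The closest real result is Kane's diffuse decomposition theorem [17]; see also [14, 16]. Kane's decomposition is approximate and holds at one scale $\varepsilon$ with a loss $\varepsilon^{-c}$, so it does not identify exact exponents or logarithmic factors.

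Two obstacles are particular to the reals. Thresholds are not semicontinuous in the coefficients [24], and the image of $h$ is a semialgebraic set whose complexity we cannot bound. The main step of our proof shows that the boundary of this image has no effect on thresholds up to $L$. We conclude with discrete and Gaussian models.

## 2 Local Asymptotics of Laplace Integrals

This section fixes notation and recalls standard facts [21, 25]. Constants implied by $O$, $\lesssim$ and $\asymp$ may depend on the polynomials involved and on $d$. Only exponents and numbers of variables will be bounded uniformly.

Let $F$ be a nonconstant real polynomial on $\mathbb R^d$, and let

$$\varphi=|q_0|\cdot\mathbf 1\{q_1>0,\dots,q_l>0\}$$

for nonzero polynomials $q_i$. We say that $(F,\varphi)$ has *complexity at most $E$* if $l\le E$ and all these polynomials have degree at most $E$. We write $\mathrm{RLCT}_{\omega_0}(F;\varphi)=(\lambda,\theta)$ if

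$$\int_B e^{-N|F|}\varphi\,d\omega\asymp N^{-\lambda}(\log N)^{\theta-1},\qquad N\to\infty,$$

for all sufficiently small neighborhoods $B$ of $\omega_0$. The value is $\infty$ if the integral vanishes or decays exponentially. Pairs are ordered so that larger pairs give faster decay. In particular, $\mathrm{RLCT}_\omega\ge \mathrm{RLCT}_{\omega_0}$ for $\omega$ near $\omega_0$. The RLCT of an ideal $\langle f_1,\dots,f_k\rangle$ is $(2\lambda,\theta)$, where $(\lambda,\theta)$ is the pair of $F=\sum f_i^2$.

The basic example, for $c>0$ and $a\neq0$, is

$$\int_{[0,1]^d}e^{-cNw^a}w^b\,dw\asymp N^{-\lambda}(\log N)^{\theta-1},\qquad \lambda=\min_i\frac{b_i+1}{a_i},\tag{1}$$

where $\theta$ counts the indices attaining the minimum.

Hironaka's theorem [15] reduces the general case to (1). It gives a proper analytic map $\pi:Y\to\mathbb R^d$, an isomorphism off null sets, with the following property. Each $x\in Y$ is the center of coordinates $w$, defined on a neighborhood of $[-1,1]^d$, in which $F\circ\pi$, the $q_i\circ\pi$ and $\det D\pi$ are monomials times nowhere vanishing functions. Thus $|F\circ\pi|\asymp|w^a|$. The function $(\varphi\circ\pi)|\det D\pi|$ is comparable to some $|w^b|$ on certain orthants, which we call *active*, and is zero on the others.

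Let $\mu(x)$ be the pair in (1), or $\infty$ if $a=0$ or no orthant is active. Then

$$\mathrm{RLCT}_\omega(F;\varphi)=\min_{x\in\pi^{-1}(\omega)}\mu(x).\tag{2}$$

Hence $\theta\le d$, and $\mathrm{RLCT}_\omega$ takes finitely many values on a bounded set.

**Lemma 2.1.** *There is an integer $A(n,E)$ such that every $(F,\varphi)$ of complexity at most $E$ on $\mathbb R^n$ has a resolution in which all exponents $a_i$ are at most $A(n,E)$.*

*Proof.* It suffices to resolve the product $Fq_0\cdots q_l$ with bounded multiplicities. This product has degree at most $E(E+2)$. Let $T$ be an integral subvariety of the space of nonzero polynomials of at most that degree. Take a log resolution of the generic member, over the function field $\mathbb R(T)$. The resolution, its simple normal crossing divisor and the multiplicities spread out over a dense Zariski open subset of $T$. They specialize to a resolution at each real point of that subset. Noetherian induction finishes the proof. □

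## 3 Factoring through Near-Submersions

For a polynomial map $h:\mathbb R^d\to\mathbb R^n$, put

$$\sigma(\omega)=\min_{|\xi|=1}|\nabla(\xi\cdot h)(\omega)| .$$

The map is a submersion exactly where $\sigma>0$. We call $h$ a *near-submersion of order $\kappa>0$* if, for each bounded set $B$,

$$\operatorname{vol}\{\omega\in B:\sigma(\omega)\le\delta\}=O(\delta^\kappa).$$

We will factor any polynomial through a near-submersion of high order with few components. The techniques of this section are known, but we give full proofs of the real statements we need.

A *form* is a homogeneous polynomial of positive degree. Forms $f_1,\dots,f_s$ of degree $e$ are *$p$-free* if there is a linear map $\phi:\mathbb R^p\to\mathbb R^d$ such that the linear form

$$\partial_{\phi z_1}\cdots\partial_{\phi z_{e-1}}(\xi\cdot f)$$

is nonzero for all nonzero $\xi\in\mathbb R^s$ and all nonzero $z_1,\dots,z_{e-1}\in\mathbb R^p$. For $e=1$ this means linear independence. A tuple of forms of various degrees is $p$-free if its entries of each degree are.

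The first lemma adapts to tuples an argument of Bik, Draisma and Eggermont [3].

**Lemma 3.1.** *If forms $f_1,\dots,f_s$ of degree $e\ge2$ are not $p$-free, then some nontrivial linear combination of them is a polynomial in at most $es(2sp^e)^e$ forms of lower degree.*

*Proof.* Let $r=p+s\binom{p+e-2}{e-1}\le 2sp^e$, and let $S$ be the space of $s$-tuples of forms of degree $e$ on $\mathbb R^r$. For $g\in S$, consider the square matrix $(\partial_j\partial^\gamma g_i)$. Its columns are indexed by $p<j\le r$. Its rows are indexed by the pairs $(i,\gamma)$, where $\gamma$ is a multi-index of order $e-1$ in the first $p$ variables. Up to positive factors the entries are distinct coefficients of $g$, so the determinant $\Delta$ is a nonzero polynomial on $S$.

Suppose $\Delta(f\circ\tau)\ne0$ for a linear map $\tau:\mathbb R^r\to\mathbb R^d$. Then the linear forms $\partial^\gamma(f_i\circ\tau)$ are independent. A product $\partial_{z_1}\cdots\partial_{z_{e-1}}$ with nonzero $z_j\in\mathbb R^p$ is a nontrivial combination of the $\partial^\gamma$. So $\tau|_{\mathbb R^p}$ would make $f$ $p$-free. Therefore $\Delta$ vanishes on $X=\{f\circ\tau:\tau\text{ linear}\}$.

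Choose a nonzero polynomial $P$ of least degree vanishing on $X$. By minimality, $dP\ne0$ at some point $g_0=f\circ\tau_0$. The $e$-th powers of linear forms span the forms of degree $e$. Hence there is a linear form $\ell$ on $\mathbb R^r$ for which the numbers $\xi_i=dP_{g_0}(0,\dots,\ell^e,\dots,0)$, with $\ell^e$ in position $i$, are not all zero.

For $\omega\in\mathbb R^d$, set $\tau_\omega(x)=\tau_0x+\ell(x)\omega$. Then

$$f\circ\tau_\omega=g_0+g_1(\omega)+\dots+g_{e-1}(\omega)+f(\omega)\ell^e,$$

where $g_j:\mathbb R^d\to S$ is homogeneous of degree $j$. Take the part of degree $e$ in $\omega$ of the identity $P(f\circ\tau_\omega)=0$. It expresses $\xi\cdot f(\omega)$ as a polynomial in the coordinates of $g_1(\omega),\dots,g_{e-1}(\omega)$. There are $(e-1)\dim S\le esr^e$ such coordinates. □

The next lemma uses Weyl differencing, as in Birch [4].

**Lemma 3.2.** *A $p$-free tuple $h$ of $n$ forms of degree at most $E$ is a near-submersion of order $\kappa$ whenever $p\ge E^22^E(\kappa+n)$.*

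*Proof.* Let $\delta=\eta^E$ be small. Suppose that $\omega\in B$, $|\xi|=1$ and $|\nabla(\xi\cdot h)(\omega)|\le\delta$. Split $\xi$ into blocks $\xi_e$ according to the degrees of the forms, and choose $e$ maximizing $|\xi_e|\eta^{-e}$. Then

$$|\xi_e|\ge E^{-1/2}\eta^{E-1},\qquad |\xi_{e'}|\le\eta|\xi_e|\quad\text{for }e'>e .$$

Discard the blocks of degree above $e$ and divide by $|\xi_e|$. The resulting vector $\xi'$ satisfies

$$|\xi'_e|=1,\qquad |\xi'|\lesssim\eta^{1-E},\qquad |\nabla(\xi'\cdot h)(\omega)|\lesssim\eta .$$

The vectors obeying the first two conditions have an $\eta$-net of size $O(\delta^{-n})$. So $B\cap\{\sigma\le\delta\}$ is covered by $O(\delta^{-n})$ sets

$$T=\{\omega\in B:|\nabla P(\omega)|\le C\eta\}.$$

Here $P$ has some degree $e\le E$, and its top form $f$ is a combination of the entries of $h$ of degree $e$ with a unit coefficient vector. If $e=1$, then $T$ is empty for small $\eta$.

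Let $t=e-1\ge1$, and let $\phi$ witness $p$-freeness in degree $e$. Take independent uniform points $y_j^0,y_j^1\in[-1,1]^p$ for $1\le j\le t$, and define

$$\nu(\omega)=\Pr\Big(\omega+\phi\sum_j y^0_j\in T\Big).$$

Then $\operatorname{vol}T=\int\nu$, and $\nu$ is supported in a fixed bounded set. Applying the Cauchy–Schwarz inequality $t$ times gives

$$\nu(\omega)^{2^t}\le\Pr\Big(\omega+\phi\sum_jy_j^{i_j}\in T\ \text{ for all }i\in\{0,1\}^t\Big).$$

On this event, take the alternating sum of $\nabla P$ over the $2^t$ points. Since $\nabla P$ has degree $t$, we obtain

$$|\nabla\partial_{\phi z_1}\cdots\partial_{\phi z_t}f|\le2^tC\eta,\qquad z_j=y_j^1-y_j^0 .$$

By $p$-freeness, multilinearity and compactness of spheres, the left side is at least $c|z_1|\cdots|z_t|$, with $c>0$ independent of $f$. So some $|z_j|$ is $O(\eta^{1/t})$, an event of probability $O(\eta^{p/t})$. Hence, uniformly in $T$,

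$$\operatorname{vol}T\lesssim\eta^{p/(t2^t)}\le\delta^{\kappa+n}.$$

Summing over the sets $T$ proves the lemma. □

**Proposition 3.3.** *For each $E$ and each function $\kappa$ from the positive integers to themselves, there is an integer $m$ with the following property. Every $(F,\varphi)$ of complexity at most $E$, in any number $d$ of variables, can be written as*

$$F=G\circ h,\qquad\varphi=\psi\circ h,$$

*where $h:\mathbb R^d\to\mathbb R^n$ is a near-submersion of order $\kappa(n)$, $n\le m$, and $(G,\psi)$ has complexity at most $E$.*

*Proof.* We may assume that $\kappa$ is nondecreasing. Put $p(n)=E^22^E(\kappa(n)+n)$. Start with the tuple of homogeneous components of positive degree of $F,q_0,\dots,q_l$. It has at most $E(E+2)$ entries.

Suppose the current tuple has $n$ entries and fails to be $p(n)$-free in degree $e$. A *step of degree $e$* removes one entry occurring in the combination from Lemma 3.1 and inserts the lower-degree forms supplied there. If $e=1$, the step just removes a linearly dependent entry. The algebra generated by the tuple does not shrink, and the new size is at most

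$$c(n)=n+En\,(2np(n)^E)^E .$$

The numbers of entries of degrees $E,E-1,\dots,1$ decrease lexicographically, so the process stops.

Define

$$M_0(n)=n,\qquad M_e(n)=(M_{e-1}\circ c)^{\circ n}\big(M_{e-1}(n)\big),\tag{3}$$

where $\circ n$ denotes $n$-fold iteration. A run of steps of degree at most $e$ starting from size at most $n$ contains at most $n$ steps of degree $e$. By induction on $e$, its sizes never exceed $M_e(n)$. So we may take $m=M_E(E(E+2))$.

The final tuple $h$ is a near-submersion of order $\kappa(n)$ by Lemma 3.2, and $F$ and the $q_i$ are polynomials in $h$. Because the entries of $h$ are forms, terms of weighted degree above $E$ can be dropped from these expressions. □

## 4 Factoring through Small Models

We now prove the main theorem. The first lemma says that a near-submersion sends very little mass near the boundary of the image of its submersive points. The second says that so little mass cannot affect a small threshold.

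**Lemma 4.1.** *Let $M>0$ and let $h:\mathbb R^d\to\mathbb R^n$ be a near-submersion of order $2n+2M$. Let $B,B'$ be open balls with $\overline B\subset B'$, and let $W$ be the bounded open set $h(B'\cap\{\sigma>0\})$. Then the image under $h$ of Lebesgue measure on $B$ has a density $\rho$ with*

$$\rho(y)\lesssim\operatorname{dist}(y,W^c)^M .$$

*Proof.* The derivative $Dh$ is bounded and Lipschitz on $B'$. So there is $c>0$ with the following property. If $\omega\in B$ and $s=\sigma(\omega)>0$, then the closed ball of radius $cs$ about $\omega$ lies in $B'$, and $\|Dh-Dh(\omega)\|\le s/2$ on it. In particular, $s/2\le\sigma\le3s/2$ on this ball.

Slice the ball by translates of the $n$-dimensional space $(\ker Dh(\omega))^\perp$. On each slice,

$$|h(x)-h(x')|\ge \tfrac s2|x-x'|,$$

so $h$ is injective there, with Jacobian at least $(s/2)^n$ in absolute value. This has two consequences.

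(i) The image of Lebesgue measure on the ball has density $O(s^{d-n}s^{-n})$, by Fubini's theorem.

(ii) The image of the central slice contains the open ball of radius $cs^2/2$ about $h(\omega)$. Indeed, $h$ is open on the interior of the slice and maps its boundary outside that ball. Thus $\operatorname{dist}(h(\omega),W^c)\ge cs^2/2$.

Now let $s$ range over the integer powers of $2$, and put $B_s=B\cap\{s\le\sigma<2s\}$. These sets cover $B$ up to a null set. Choose a maximal $cs$-separated subset of $B_s$. The open balls of radius $cs/2$ about its points are disjoint and lie in $B'\cap\{\sigma\le3s\}$. So there are $O(s^{2n+2M-d})$ points.

The balls of radius $cs$ about these points cover $B_s$. By (i), $B_s$ contributes $O(s^{2M})$ to $\rho$. By (ii), it contributes only at points $y$ with $cs^2/2\le\operatorname{dist}(y,W^c)$. Summing the geometric series gives the bound. □

**Lemma 4.2.** *Let $(G,\psi)$ have complexity at most $E$ on $\mathbb R^n$, let $L$ be a positive integer, and put $M=n(L+1)A(n,E)$. For a nonempty bounded open set $W$, let $(\lambda',\theta')=\min_{y\in W}\mathrm{RLCT}_y(G;\psi)$. Then*

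$$\int e^{-N|G|}\,\psi\,\operatorname{dist}(y,W^c)^M\,dy\lesssim N^{-\lambda'}(\log N)^{\theta'-1}+N^{-L-1}.$$

*The first term is omitted if the minimum is $\infty$.*

*Proof.* Take the resolution $\pi$ of Lemma 2.1, and cover the compact set $\pi^{-1}(\overline W)$ by finitely many coordinate cubes. After changing signs and permuting coordinates, it suffices to bound the integral over the sector

$$0<w_1\le\dots\le w_n\le1$$

of an active orthant. For $0\le j\le n$, let

$$S_j=\{w\in[0,1]^n:w_1=\dots=w_j=0\}.$$

If $\pi(S_0)$ misses $W$, the integrand vanishes. Otherwise let $j$ be the largest index for which $\pi(S_j)$ meets $W$.

Suppose $j<n$. Setting the first $j+1$ coordinates to zero moves a point $w$ of the sector by at most $\sqrt n\,w_{j+1}$, and $\pi$ maps the new point into $W^c$. Since $\pi$ is Lipschitz on the cube,

$$\operatorname{dist}(\pi(w),W^c)^M\lesssim w_{j+1}^M\le\prod_{i>j}w_i^{M/n}.$$

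When $j=n$ the product is empty, and the bound by it holds trivially. So in both cases the integral over the sector is at most a constant times

$$\int_{[0,1]^n}e^{-cNw^a}\,w^b\prod_{i>j}w_i^{M/n}\,dw .\tag{4}$$

For $i>j$, the ratio $(b_i+1+M/n)/a_i$ exceeds $L+1$. Let $\mu$ be the pair formed as in (1) from the indices $i\le j$ alone, or $\infty$ if none of them has $a_i>0$. If the first entry of $\mu$ exceeds $L+1$, then (4) is $O(N^{-L-1})$.

Otherwise (4) decays at the rate given by $\mu$. Pick $x\in S_j$ with $\pi(x)\in W$. This point lies in the closure of an active orthant, and the coordinates vanishing at it include $w_1,\dots,w_j$. Hence $\mu\ge\mu(x)$, and $\mu(x)\ge(\lambda',\theta')$ by (2). □

**Theorem 4.3.** *For all positive integers $E$ and $L$ there is an integer $m(E,L)$ with the following property. Every $(F,\varphi)$ of complexity at most $E$, in any number $d$ of variables, equals $(G\circ h,\psi\circ h)$, where $h:\mathbb R^d\to\mathbb R^n$ is polynomial, $n\le m(E,L)$, $(G,\psi)$ has complexity at most $E$, and the following holds.*

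*If $\mathrm{RLCT}_{\omega_0}(F;\varphi)=(\lambda,\theta)$ with $\lambda\le L$, then every neighborhood of $\omega_0$ contains a point $\omega_1$ at which $h$ is a submersion and*

$$\mathrm{RLCT}_{\omega_1}(F;\varphi)=\mathrm{RLCT}_{h(\omega_1)}(G;\psi)=(\lambda,\theta).$$

*In particular, $(\lambda,\theta)$ lies in a finite set depending only on $E$ and $L$.*

*Proof.* Apply Proposition 3.3 with $\kappa(n)=2n+2n(L+1)A(n,E)$. Choose arbitrarily small balls $B,B'$ about $\omega_0$ with $\overline B\subset B'$, such that $\mathrm{RLCT}_\omega(F;\varphi)\ge(\lambda,\theta)$ throughout $B'$. Define $W$ as in Lemma 4.1 and $(\lambda',\theta')$ as in Lemma 4.2.

Near a point $\omega$ where $h$ is a submersion, the components of $h$ extend to analytic coordinates. Therefore

$$\mathrm{RLCT}_\omega(F;\varphi)=\mathrm{RLCT}_{h(\omega)}(G;\psi).$$

So $(\lambda',\theta')$ is attained at a submersive point $\omega_1\in B'$, and $(\lambda',\theta')\ge(\lambda,\theta)$. On the other hand, the two lemmas give

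$$N^{-\lambda}(\log N)^{\theta-1}\asymp\int_Be^{-N|F|}\varphi\,d\omega=\int e^{-N|G|}\psi\rho\,dy\lesssim N^{-\lambda'}(\log N)^{\theta'-1}+N^{-L-1}.$$

Since $\lambda\le L$, this forces $(\lambda',\theta')=(\lambda,\theta)$.

Finally, (2) applied to $(G,\psi)$ shows that $\theta\le n$ and that $\lambda$ has denominator at most $A(n,E)$. □

Next we translate this to statistics. Consider a model with parameter space $\Omega\subset\mathbb R^d$ that factors through a regular model by a nonconstant map $u:\Omega\to\mathbb R^k$. We say that it has *degree at most $D$* if:

- the components of $u$ are polynomials of degree at most $D$;
- $\Omega=\Pi\cap\{q_1\ge0,\dots,q_l\ge0\}$, where $l\le D$ and $\Pi$ is a full-dimensional convex polytope with any number of facets;
- the prior density is $|q_0|$ times a positive continuous function;
- the polynomials $q_0,\dots,q_l$ are nonzero and have degree at most $D$.

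Fix a point $\hat u$ in the image of the support of the prior. Near $\hat u$, the Kullback–Leibler distance to $\hat u$ is comparable to $|u-\hat u|^2$. As in [20, Theorem 3.2], the pair in the generalized BIC is therefore determined by

$$\int_\Pi e^{-NF}\varphi\,d\omega\asymp N^{-\lambda}(\log N)^{\theta-1},\qquad F=|u(\omega)-\hat u|^2,$$

with $\varphi$ as in Section 2. It is the minimum of the local pairs over $\Pi$. Let $\mathcal P(D,L)$ be the set of pairs with $\lambda\le L$ that arise from models of degree at most $D$, for all $d$, $k$ and $\hat u$.

**Theorem 4.4.** *(a) The set $\mathcal P(D,L)$ is finite.*

*(b) Suppose a model of degree at most $D$ has local pair $(\lambda,\theta)$, with $\lambda\le L$, at an interior point $\omega_0$ of $\Pi$. Arbitrarily near $\omega_0$ there is a point $\omega_1\in u^{-1}(\hat u)$ with the same local pair, and a set of at most $m(2D,L)$ parameters, with the following property. The submodel obtained by fixing all other parameters at their values in $\omega_1$ also has local pair $(\lambda,\theta)$ at $\omega_1$.*

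*Proof.* (a) Near any of its points, $\Pi$ is a finite union of simplicial cones with disjoint interiors. The local pair is the least of the pairs of these cones. An affine change of variables turns a given cone into the positive orthant. The substitution $\omega_i=x_i^2+y_i^2$ carries Lebesgue measure on $\mathbb R^{2d}$ to a multiple of Lebesgue measure on that orthant. So the pair of the cone is the threshold at the origin of some $(\tilde F,\tilde\varphi)$ of complexity at most $4D$. Now apply Theorem 4.3.

(b) Take $h$ and $\omega_1$ from Theorem 4.3 with $E=2D$. Choose $n$ parameters whose columns in $Dh(\omega_1)$ are independent. On the coordinate slice through $\omega_1$ in these directions, $h$ is a local analytic isomorphism. The submodel therefore has local pair $\mathrm{RLCT}_{h(\omega_1)}(G;\psi)$. □

Part (a) also shows that the complex log canonical thresholds of ideals generated in degree at most $D$ take finitely many values below any bound, over all dimensions. To see this, take real and imaginary parts of the generators.

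The hypotheses cannot be dropped. Without a degree bound, the ideals $\langle\omega_1^b,\dots,\omega_a^b\rangle$ give every positive rational $2\lambda=a/b$. Without a bound on the number of nonlinear inequalities, take $u=\omega_d$ and $\hat u=0$ on the region $\{\omega_i^2\le\omega_{i+1}\text{ for }i<d\}$. Weighted scaling gives $2\lambda=2-2^{1-d}$, so infinitely many values $\lambda<1$ occur in degree two.

The factorization also controls the later poles of the zeta function, and with them the later terms in the expansion of the Laplace integral.

**Theorem 4.5.** *Let $F$ be a nonconstant real polynomial of degree at most $E$ in any number of variables, and let $\chi$ be smooth with compact support. The poles of $\zeta(z)=\int|F|^{-z}\chi\,d\omega$ with $\operatorname{Re}z\le L$ lie in a finite set depending only on $E$ and $L$. Their orders are bounded in terms of $E$ and $L$.*

*Proof.* Put $t=t(n)=(L+1)A(n,E)$, and apply Proposition 3.3 with $\kappa(n)=8n(nt+n+1)$. Let $J=\det(Dh\,Dh^T)$, so that $J\ge\sigma^{2n}$.

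We estimate $\int e^{i\xi\cdot h}\chi\,d\omega$ for $|\xi|\ge1$. Set $\delta=|\xi|^{-1/4}$, and split the integral with a fixed smooth cutoff evaluated at $J/\delta$. The part supported in $\{J\le2\delta\}$ is $O(\delta^{\kappa/2n})$. On the part supported in $\{J\ge\delta\}$, integrate by parts along the vector field

$$X=Dh^T(Dh\,Dh^T)^{-1}\xi/|\xi| .$$

It satisfies $X(\xi\cdot h)=|\xi|$, and its coefficients are polynomials divided by $J$. Each integration gains a factor $O(|\xi|^{-1}\delta^{-2})=O(|\xi|^{-1/2})$. The whole integral is thus $O(|\xi|^{-nt-n-1})$. So the image of $\chi\,d\omega$ under $h$ has a compactly supported density $\rho$ of class $C^{nt}$.

By Lemma 2.1, $\zeta(z)=\int|G|^{-z}\rho\,dy$ is a finite sum of integrals

$$\int_{[0,\infty)^n}w^{b-az}\,g(w,z)\,dw .$$

Here $a_i\le A(n,E)$, and $g$ is entire in $z$ and compactly supported of class $C^{nt}$ in $w$. Integrate by parts $t$ times in each variable. The result is

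$$\prod_{i=1}^n\prod_{j=1}^t(b_i+j-a_iz)^{-1}$$

times a function holomorphic for $\operatorname{Re}z<L+1$. So the poles in that region are positive rationals with denominator at most $A(n,E)$, and their orders are at most $n$. □

## 5 Growth of the Bounds

Let $d(D,L)$ be the largest $d$ for which a polynomial map of degree at most $D$ on $\mathbb R^d$ has an isolated point in a real fiber with $\lambda\le L$ there, for the weight $\varphi=1$. Statistically, such a parameter is locally identifiable. Theorem 4.3 gives $d(D,L)\le m(2D,L)$, because the fiber of $h$ through $\omega_1$ has dimension $d-n$ there and lies in the fiber of $u$.

If the point is isolated even in the complex fiber, then [7] and Bézout's theorem give $d\le2DL$. We now show that the real bound is far larger. Recall Knuth's notation:

$$2\uparrow^1r=2^r,\qquad 2\uparrow^j0=1,\qquad 2\uparrow^j(r+1)=2\uparrow^{j-1}(2\uparrow^jr)\quad(j\ge2).$$

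Our examples nest the familiar repeated-squaring chains of equations inside sums of squares. Call a polynomial $Q(t,x)\ge0$, with a distinguished variable $t\in\mathbb R$, a *lever of type $(\alpha,\beta)$*, where $\beta\ge2$, if two conditions hold. First, the sets $\{Q\le\varepsilon\}$ shrink to the origin as $\varepsilon\to0$. Second, there are $c,C>0$ such that, for all $t$ and all small $\varepsilon$,

$$c\,\varepsilon^\alpha\,\mathbf 1\{|t|\le c\varepsilon^{1/\beta}\}\le\operatorname{vol}\{x:Q(t,x)\le\varepsilon\}\le C\varepsilon^\alpha\,\mathbf 1\{|t|\le C\varepsilon^{1/\beta}\}.\tag{5}$$

The variables $x$ may be absent, in which case a point has volume one. Thus $t^2$ is a lever of type $(0,2)$.

**Lemma 5.1.** *Let $Q(t,x)$ be a lever of type $(\alpha,\beta)$. For a polynomial $R\ge0$ in new variables, put*

$$Q*R=Q(t,x)+(t-R)^2 .$$

*(a) If $R(s,z)$ is a lever of type $(\alpha',\beta')$, then $Q*R$ is a lever with distinguished variable $s$, of type $(\alpha+\frac12+\alpha'/\beta,\ \beta\beta')$.*

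*(b) If $\mathrm{RLCT}_0(R;1)=(\lambda,\theta)$ is finite, then $\mathrm{RLCT}_0(Q*R;1)=(\alpha+\frac12+\lambda/\beta,\ \theta)$.*

*Proof.* For a real number $r$, let $v(r,\varepsilon)$ be the volume of

$$\{(t,x):Q(t,x)+(t-r)^2\le\varepsilon\}.$$

On this set $Q\le\varepsilon$ and $|t-r|\le\varepsilon^{1/2}\le\varepsilon^{1/\beta}$. So $v\le2C\varepsilon^{\alpha+1/2}$, and $v=0$ unless $|r|\le(C+1)\varepsilon^{1/\beta}$.

Conversely, let $c'>0$ be small and $|r|\le c'\varepsilon^{1/\beta}$. Every $t$ with $|t-r|\le c'\varepsilon^{1/2}$ satisfies $(t-r)^2\le\varepsilon/2$ and $|t|\le c(\varepsilon/2)^{1/\beta}$. Applying (5) at $\varepsilon/2$ gives $v\gtrsim\varepsilon^{\alpha+1/2}$. Thus

$$\varepsilon^{\alpha+1/2}\,\mathbf 1\{|r|\le c'\varepsilon^{1/\beta}\}\lesssim v(r,\varepsilon)\lesssim\varepsilon^{\alpha+1/2}\,\mathbf 1\{|r|\le(C+1)\varepsilon^{1/\beta}\}.$$

For (a), substitute $r=R(s,z)$, integrate over $z$, and use (5) for $R$. The sublevel sets of $Q*R$ shrink to the origin because $Q$ and $R$ are both small on them.

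For (b), substitute $r=R$ and integrate over a small neighborhood of the origin. Then use the standard fact that a polynomial with pair $(\lambda,\theta)$ has local sublevel volumes comparable to $\varepsilon^\lambda|\log\varepsilon|^{\theta-1}$. □

**Theorem 5.2.** *(a) Let $j,L\ge1$, $D=2^j$ and $T=2\uparrow^j(L-1)$. Then $d(D,L)>T$, and $\mathcal P(D,L)$ contains more than $T$ distinct values of $\lambda$. If $j\ge2$, it also contains a pair with $\theta>T$, and $m(2D,L)>T$. Consequently, none of $d(D,L)$, $|\mathcal P(D,L)|$ and $m(E,L)$ has a primitive recursive upper bound.*

*(b) For each fixed $D$, the number $d(D,L)$ is bounded by a primitive recursive function of $L$.*

*Proof.* (a) We construct levers $Q_{j,r}$ for $j\ge1$ and $r\ge0$. Each will be a sum of $r+1$ squares of polynomials of degree at most $2^j$. Its type $(\alpha,\beta)$ will satisfy

$$\alpha\le r,\qquad\beta\in2\mathbb Z,\qquad\beta/2\ge2\uparrow^jr .$$

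Put $Q_{j,0}=t^2$ and $Q_{1,r+1}=Q_{1,r}*s^2$. The latter step adds $\frac12$ to $\alpha$ and doubles $\beta$, which settles $j=1$. For $j\ge2$, given $Q_{j,r}$ of type $(\alpha,\beta)$, put

$$Q_{j,r+1}=Q_{j,r}*Q_{j-1,\beta/2}.$$

The second factor has degree at most $2^j$, so the degree condition persists. Its type $(\alpha',\beta')$ has $\alpha'\le\beta/2$, so $\alpha$ increases by at most $1$. Moreover,

$$\beta\beta'/2\ge\beta'/2\ge2\uparrow^{j-1}(\beta/2)\ge2\uparrow^j(r+1).$$

This completes the construction.

Now let $Q=Q_{j,L-1}$ have type $(\alpha,\beta)$, so that $\beta\ge2T$. For $1\le i\le\beta$, consider

$$F_i=Q*(z_1^2+\dots+z_i^2).$$

We have $F_i=|u|^2$ for a map $u$ to $\mathbb R^{L+1}$ of degree at most $D$. So $F_i$ comes from the model $\mathcal N(u(\omega),I)$ at $\hat u=0$, with the uniform prior on a small cube. It has more than $i$ variables and vanishes only at the origin. By Lemma 5.1(b),

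$$\lambda=\alpha+\tfrac12+\frac i{2\beta}\le L .$$

This proves the first two claims.

For $j\ge2$, use instead the quartic $R=\sum_{i=1}^\beta y_i^2z_i^2$. Its Laplace integral over a cube is a product of $\beta$ factors of order $N^{-1/2}\log N$. So its pair is $(\beta/2,\beta+1)$, and $Q*R$ has pair $(\alpha+1,\beta+1)$. Theorem 4.3 then forces $m(2D,L)\ge\beta+1$. Finally, $j\mapsto2\uparrow^jj$ has no primitive recursive upper bound.

(b) Put $E=2D$. We use the effective Łojasiewicz inequality [19]: if $G$ is a polynomial of degree at most $E$ on $\mathbb R^n$ with a real zero, then on bounded sets

$$\operatorname{dist}(y,G^{-1}(0))^{(6E)^n}\lesssim|G(y)| .$$

Let $\omega_0$ be an isolated zero of $F=|u-\hat u|^2$ with $\lambda\le L$. Apply Proposition 3.3 with $\kappa(n)=2n+2(L+1)(6E)^n$, and take small balls $B,B'$ about $\omega_0$ as in Lemma 4.1.

Suppose $d>n$. Then $h$ is not a submersion at $\omega_0$, since otherwise its fiber would be a positive-dimensional set of zeros of $F$. So $G$ has no zero in $W$. Lemma 4.1 and the Łojasiewicz inequality give $\rho\lesssim|G|^{L+1}$. Hence $\int_Be^{-NF}d\omega=O(N^{-L-1})$, contradicting $\lambda\le L$.

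Therefore $d\le n\le M_E(E(E+2))$. For fixed $E$, the recursion (3) makes this bound primitive recursive in $L$. □

Thus the learning coefficient of a locally identifiable model of fixed degree tends to infinity with the number of parameters. For quartic maps it can do so as slowly as the iterated logarithm. We have not determined the exact level of $d(D,\cdot)$ in the Ackermann hierarchy, nor estimated $A(n,E)$.

## 6 Exponential Families

By Theorem 4.4, a convergent sequence of learning coefficients of models of bounded degree is eventually constant. If the coefficients are bounded, so are the multiplicities. In particular, no such family can approach its large-width limit gradually, at a rate such as $\lambda_\infty-c/H$ in the width $H$. We list some families to which this applies.

### 6.1 Discrete Models

Consider a Bayesian network on $n$ vertices, some of them hidden. The probabilities of the observed states are polynomials of degree at most $n$ in the conditional probability tables. These tables range over a product of simplices. The full multinomial model is regular at strictly positive distributions.

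So at any such distribution in the model, and for any positive continuous prior, either $\lambda>L$ or $(\lambda,\theta)\in\mathcal P(n,L)$. This list does not depend on the graph or on the numbers of hidden and observed states. Latent class models with any number of classes are a special case.

### 6.2 Multivariate Gaussian Models

Take an acyclic mixed graph with directed and bidirected edges, in which every directed path has at most $t$ edges. Its covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\Phi\,(I-\Lambda)^{-1},\qquad(I-\Lambda)^{-1}=I+\Lambda+\dots+\Lambda^t .$$

Observing a subset of the vertices gives a principal submatrix of $\Sigma$, whose entries have degree at most $2t+1$. Let the prior be positive and continuous on a polytope on which $\Phi$ is positive definite. Then every pair with $\lambda\le L$ lies in $\mathcal P(2t+1,L)$, however many hidden vertices there are and however they are connected.

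The same holds for regression with Gaussian noise by a network with $t$ layers and polynomial activations of degree $e$, when the input has a density with finite moments. Such a network factors through linear regression on monomials in the input, by a map of degree at most $1+e+\dots+e^{t-1}$. So one finite list covers all pairs with $\lambda\le L$, for all widths, input dimensions, sparsity patterns and forms of weight sharing.
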